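# Sharp Minimax Rates for Hierarchical Learning: A Euclidean–Hyperbolic Separation for All Learners and All Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Rawal and Vishwanath (2026) separated Euclidean from hyperbolic representations of an $m$-ary hierarchy of depth $R$. Their Euclidean bound assumes bounded radius, low dimension and Lipschitz capacity control. We prove a separation without these assumptions and determine the rates on both sides. We keep their sampling protocol, and tell the learner only the target space and the scale and distortion of the embedding. In Euclidean space of any dimension, even at nearly optimal distortion, normalized error $\varepsilon$ costs $m^{(1-\varepsilon+o(1))R}$ samples, the cost of memorization. In sufficiently curved hyperbolic space at distortion $1+\eta$, it costs $\Theta(\eta R\log(1/\varepsilon))$ samples, independently of $m$ and of the label noise. For larger distortion and arbitrary curvature, we determine the exponent up to absolute constants in high dimension. In the original Lipschitz setting, we show that the exact exponent of the required Lipschitz constant is a rate–distortion function.

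## 1 Introduction

Taxonomies and coarse-to-fine label sets usually reach a learner as points in a metric space. Hyperbolic space is a popular choice (Nickel and Kiela, 2017), because rescaled trees embed in it almost isometrically (Sarkar, 2011; Sala et al., 2018). Rawal and Vishwanath (2026) asked whether this choice affects sample complexity. They showed that on any representation in a ball of radius $B$ in $\mathbb R^k$, some hierarchical cut needs Lipschitz constant about $m^{R/(2k)}/B$. They inferred exponential sample complexity from the capacity of the Lipschitz class. For hyperbolic representations they gave an estimator using $O(mR\log(mR)/((1-2\rho)^2\varepsilon^2))$ samples at constant confidence, where $\rho$ is the noise rate.

These two bounds measure different things. The first concerns the capacity of a function class, and the bound on the Lipschitz constant is no longer exponential once $k$ is of order $R$. The second concerns an estimator that can read the child index of each example. Together they leave open whether geometry matters when both learners have the same information and may use any algorithm.

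We pose one minimax problem in both geometries: the representation is an unknown embedding of bounded distortion. The resulting separation is driven by rigidity. A Euclidean embedding can permute exponentially many subtrees at almost no cost in distortion. A hyperbolic embedding can rearrange the tree only over a number of levels set by its distortion and curvature.

**Contributions.**

- **Euclidean lower bound:** in every dimension $1\le k\le\infty$, with no restriction on the radius or the learner, the sample complexity is $m^{(1-\varepsilon+o(1))R}$ (Theorem 8).
- **Lipschitz readouts:** the best bounded representation needs Lipschitz constant $\exp((\mathcal R_m(\varepsilon)+o(1))R/k)/B$ to reach error $\varepsilon$, where $\mathcal R_m$ is a rate–distortion function (Theorem 9).
- **Hyperbolic optimality:** at distortion $1+\eta$ the rate is $\Theta(\eta R\log(1/\varepsilon))$. At scale $a$, large distortion $D$ and curvature $-\kappa$, the rate in high dimension is $R\,m^{\Theta(\tau)}$, where $\tau=\min\{R,\ D+\log D/(a\sqrt\kappa)\}$ (Theorems 12 and 13). The separation persists at equal distortion (Corollary 14).

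**Organization.** Section 2 defines the problem. Section 3 treats arbitrary Euclidean learners, Section 4 Lipschitz readouts, and Section 5 hyperbolic space. Section 6 discusses related work and scope. The appendices contain the geometric proofs and the hyperbolic lower bounds.

## 2 Model and Setup

Logarithms without a base are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\mathbb R^\infty=\ell_2$, and $\mathbb H^k_\kappa$ for hyperbolic space of dimension $k\ge2$ and curvature $-\kappa$.

**Definition 1 (Tree).** Let $m\ge2$ and $\Sigma=\mathbb Z/m\mathbb Z$. The nodes of $T_R$ are the words over $\Sigma$ of length at most $R$, and its leaves are the words of length $R$. We write $|v|$ for depth, $v_{\le i}$ and $v_{>i}$ for prefixes and suffixes, and $u\wedge v$ for the longest common prefix. The tree metric is $d_T(u,v)=|u|+|v|-2|u\wedge v|$.

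**Definition 2 (Embeddings).** For a metric space $(\mathcal X,d)$, a scale $a>0$ and a distortion $D\ge1$, let $\mathrm{Emb}(\mathcal X,a,D)$ be the set of maps $\phi:T_R\to\mathcal X$ with
$$a\,d_T(u,v)\le d(\phi(u),\phi(v))\le aD\,d_T(u,v)\qquad\text{for all nodes }u,v.$$
Let $D_k$ be the least $D$ for which $\mathrm{Emb}(\mathbb R^k,1,D)$ is nonempty.

Up to reparametrization, this is the bi-Lipschitz condition that Rawal and Vishwanath use to define a good representation. Bourgain (1986) showed that $D_\infty=\Theta(\sqrt{\log R})$.

We use two standard volume bounds. The unit ball of $\mathbb R^k$ contains $M$ points at mutual distance at least $M^{-1/k}$. Every $s$-separated subset of it has at most $(1+2/s)^k$ points.

### 2.1 Canonical Learning Protocol

The protocol is that of Rawal and Vishwanath. A leaf $\theta$ is unknown, and examples are generated independently as follows.

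1. Draw $I$ uniformly from $[R]=\{1,\dots,R\}$.
2. Draw $V$ uniformly from the leaves with $V_{<I}=\theta_{<I}$.
3. Put $Y^*=\mathbf 1\{V_I=\theta_I\}$, and flip it with probability $\rho\in[0,1/2)$ to obtain $Y$.

The learner sees $(\phi(V),I,Y)$ and returns $f:\mathcal X\times[R]\to[0,1]$. We call an example positive if $Y^*=1$ and negative otherwise. Only a $1/m$ fraction of examples are positive, so we normalize the risk:
$$\mathrm{err}_i(f)=m\,\mathbb E\big[\,|f(\phi(V),i)-Y^*|\ \big|\ I=i\big],\qquad \mathrm{err}(f)=\frac1R\sum_{i=1}^R\mathrm{err}_i(f).$$
The zero predictor has $\mathrm{err}_i=1$, and every predictor has $\mathrm{err}_i\le m$.

The *exit depth* $J(v)$ of a word is the first $j$ with $v_j\ne\theta_j$, or $\infty$ if there is none. For $i\le j\le R$,
$$\Pr[J(V)=j\mid I=i]=(1-1/m)\,m^{-(j-i)},\qquad\text{and hence}\qquad\Pr[J(V)=j]\le 1/R.\tag{1}$$

**Definition 3 (Sample complexity).** Let $n^*(\mathcal X,a,D,\varepsilon)$ be the least $n$ for which some learner, possibly randomized, has $\mathbb E\,\mathrm{err}\le\varepsilon$ from $n$ examples, for every $\theta$ and every $\phi\in\mathrm{Emb}(\mathcal X,a,D)$. The learner knows everything except $\theta$ and $\phi$.

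Two baselines show why the embedding should be unknown but constrained.

**Proposition 4 (Baselines).** *Let $\phi$ be an injective map into any space.*

1. *If $\phi$ is known, $n$ examples suffice for $\mathbb E\,\mathrm{err}\le 1/(n+1)+1/R$.*
2. *If $\phi$ is unknown, and $m$ and $\varepsilon\in(0,1)$ are fixed, then $m^{(1-\varepsilon+o(1))R}$ examples suffice for $\mathbb E\,\mathrm{err}\le\varepsilon$.*

*Proof.* **Item 1.** The example with the largest index $I_{\max}$ reveals $\theta_{<I_{\max}}$. Predict exactly at those depths and predict $0$ elsewhere. The claim follows from $\mathbb E[R-I_{\max}]=\sum_{j<R}(j/R)^n\le R/(n+1)$.

**Item 2.** Predict $1$ at $(x,i)$ exactly when $x$ has appeared with index $i+1$. There are no false positives, and $\mathbb E\,\mathrm{err}_i\le\exp(-n/(Rm^{R-i}))$ for $i<R$. Take $h=\lceil(1-\varepsilon)R\rceil+1$ and $n=R^2m^h$. For large $R$, we get $\mathbb E\,\mathrm{err}\le(R-h+he^{-R})/R\le\varepsilon$. ∎

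**Remark on the oracle model.** By Item 1, the $\Omega(mR\log m)$ lower bound stated by Rawal and Vishwanath does not hold for constant-risk prediction in this protocol. Their Fano argument uses an oracle that reveals only $(I,V_I,Y)$. That oracle withholds the prefix $V_{<I}=\theta_{<I}$, so it is not more informative than the protocol.

**Remark on capacity.** Capacity alone does not distinguish the geometries. Under any embedding of scale $a$, including a hyperbolic one, every $\{0,1\}$-labeling of the leaves is $1/(2a)$-Lipschitz.

## 3 Euclidean Sample Complexity Lower Bound

We show that memorization is optimal in the exponent. There are two steps.

1. **Indistinguishability.** If admissible embeddings can permute a window of digits without changing the set of leaf positions, most labels in that window cannot be predicted.
2. **Scrambling.** Euclidean embeddings of nearly optimal distortion can do this for a window covering almost all levels.

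**Definition 5 (Hidden windows).** Let $rt\le R$, and put $W_j=\{(j-1)t+1,\dots,jt\}$. A *scrambling* is a tuple $\sigma=(\sigma_1,\dots,\sigma_r)$ of permutations of $\Sigma^t$ that fix $0^t$. If the first nonzero digit of a leaf $v$ lies in $W_j$ with $j\le r$, then $\sigma v$ is obtained by applying $\sigma_j$ to the digits in $W_j$. All other leaves are fixed.

A class of embeddings *hides $r$ windows of length $t$* if there is a single map $\Phi$ on the leaves such that, for every scrambling $\sigma$, the map $v\mapsto\Phi(\sigma v)$ extends to an embedding in the class.

**Lemma 6 (Indistinguishability).** *If a class hides $r$ windows of length $t$, every learner with $n$ examples has worst-case expected error at least*
$$\frac rR\Big(t-3-\log_m(1+nt/R)\Big).$$

*Proof.* Take $\theta=0^R$ and a uniformly random scrambling. Condition on the training triples $(V,I,Y)$, the scrambled training leaves $\sigma V$, and the learner's randomness. This fixes the output $f$. Let $N_j$ count the training leaves with exit depth in $W_j$. Conditionally, $\sigma_j$ is uniform subject to at most $N_j+1$ prescribed values, including its value at $0^t$. Call the other arguments *free*.

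Fix $i=jt-h$ with $0\le h<t$. A test leaf with index $i$ has the form $0^{(j-1)t}wz$. Here $z$ is uniform, and $w$ is independently uniform over $m^{h+1}$ words of length $t$. Of these words, $m^h$ are positive and at least $m^h$ are negative. All free $w$ have the same value of
$$p=\mathbb E\,f\big(\Phi(0^{(j-1)t}\sigma_j(w)z),\,i\big).$$
A free positive word therefore has loss $1-p$, and a free negative word has loss $p$. There are at least $m^h-N_j-1$ free words of each kind, so the conditional expectation of $\mathrm{err}_i$ is at least $1-(N_j+1)m^{-h}$.

Put $N=1+nt/R$. By (1), $\mathbb E[N_j+1]\le N$. Summing $1-Nm^{-h}$ over $\lceil\log_mN\rceil\le h<t$ gives at least $t-\log_mN-3$. Now sum over $j$ and divide by $R$. ∎

For $\eta\in(0,1)$, call $D$ *$\eta$-admissible in dimension $k$* if either

- $D\ge D_k^{1+\eta}$, or
- $k\ge C\eta^{-2}R\log m$ and $D\ge(1+\eta)D_k$.

Some such condition is needed, since no embedding exists for $D<D_k$.

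**Lemma 7 (Euclidean scrambling).** *Fix $m$ and $\eta,\zeta\in(0,1)$. For all sufficiently large $R$, all $1\le k\le\infty$ and all $\eta$-admissible $D$, the class $\mathrm{Emb}(\mathbb R^k,a,D)$ hides one window of length at least $(1-\zeta)R$.*

The proof is in Appendix A. It uses the last levels of the tree to carry each subtree to an arbitrary new position and to erase its old one.

**Theorem 8 (Euclidean minimax rate).** *Fix $m$ and $\varepsilon,\eta\in(0,1)$. As $R\to\infty$, uniformly over $1\le k\le\infty$, $a$, $\rho$ and $\eta$-admissible $D$,*
$$n^*(\mathbb R^k,a,D,\varepsilon)=m^{(1-\varepsilon+o(1))R}.$$

*Proof.* The upper bound is Proposition 4. For each fixed $\zeta>0$ and large $R$, Lemmas 6 and 7 give $\varepsilon R\ge(1-\zeta)R-3-\log_m(1+n^*)$. Let $\zeta\to0$. ∎

## 4 Lipschitz Readouts on Bounded Representations

Theorem 8 takes the worst embedding in a class. The approximation bound of Rawal and Vishwanath instead holds for every bounded representation. We now find the exact exponent in that setting.

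Let $\Lambda_k(\varepsilon)$ be the infimum of $LB$ over pairs $(L,B)$ with the following property. Some map $\phi$ from the leaves into a ball of radius $B$ in $\mathbb R^k$ admits, for every $\theta$, a predictor $f_\theta$ with $\mathrm{err}(f_\theta)\le\varepsilon$ and with each $f_\theta(\cdot,i)$ being $L$-Lipschitz.

Write $\mathsf I$ for mutual information. For $U$ uniform on $\Sigma$, define
$$\mathcal R_m(\varepsilon)=\min\big\{\mathsf I(U;S):\ S\text{ a random subset of }\Sigma,\ \ \mathbb E|S\triangle\{U\}|\le\varepsilon\big\}.$$
This is a finite-alphabet rate–distortion function, so it is continuous, convex and nonincreasing. Clearly $\mathcal R_m(0)=\log m$. It is positive for $\varepsilon<1$, because a set $S$ independent of $U$ has $\mathbb E|S\triangle\{U\}|=1+(1-2/m)\mathbb E|S|\ge1$.

**Theorem 9 (Exact Lipschitz exponent).** *Fix $m$ and $\varepsilon\in[0,1)$. If $k=o(R)$, then*
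$$\log\Lambda_k(\varepsilon)=\big(\mathcal R_m(\varepsilon)+o(1)\big)\frac Rk.$$

*Proof.* **Lower bound.** For each node $w$ of depth $i\ge1$, choose $\theta$ below $w$ that minimizes $\mathrm{err}_i(f_\theta)$, and put $h_w=f_\theta(\cdot,i)$. Let $X$ be a uniform leaf. Averaging the hypothesis over $\theta$ gives
$$\frac1R\sum_i\mathbb E\sum_{s\in\Sigma}\big|h_{X_{<i}s}(\phi(X))-\mathbf 1\{X_i=s\}\big|\le\varepsilon.$$
Fix $\zeta>0$. Round $\phi(X)$ to a point $Q$ of a $\zeta/(mL)$-net of the ball, of size at most $(1+2mLB/\zeta)^k$. Using fresh randomness, include each $s$ in a set $S_i$ with probability $h_{X_{<i}s}(Q)$. The average over $i$ of $\mathbb E|S_i\triangle\{X_i\}|$ is at most $\varepsilon+\zeta$. The digits of $X$ are independent, so the chain rule, data processing and convexity give
$$k\log\Big(1+\frac{2mLB}\zeta\Big)\ge\mathsf I(X;Q)=\sum_i\mathsf I(X_i;Q,X_{<i})\ge\sum_i\mathsf I(X_i;S_i)\ge R\,\mathcal R_m(\varepsilon+\zeta).\tag{2}$$
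Let $R/k\to\infty$ and then $\zeta\to0$.

**Upper bound.** Suppose $\varepsilon>0$, and fix $\zeta>0$. Shannon's rate–distortion theorem (Cover and Thomas, 2006, Chapter 10) provides a length $b$ and maps $S_1,\dots,S_b:\Sigma^b\to2^\Sigma$ with two properties. The tuple $S=(S_1,\dots,S_b)$ takes at most $e^{b(\mathcal R_m(\varepsilon)+\zeta)}$ values. For uniform $U\in\Sigma^b$, we have $\frac1b\sum_s\mathbb E|S_s(U)\triangle\{U_s\}|\le\varepsilon$.

Cut a leaf into blocks $A_1,A_2,\dots$ of length $b$, a remainder of fewer than $b$ digits, and a final block $Z$ of length $b$. Its *record* consists of the values $S(A_j+Z)$, the remainder and $Z$. There are $M\le e^{R(\mathcal R_m(\varepsilon)+\zeta)}m^{2b}$ records.

If depth $i$ is position $s$ of $A_j$, predict $1$ exactly when $\theta_i+Z_s\in S_s(A_j+Z)$. Given $I=i$, the word $U=A_j+Z$ is uniform and independent of the uniform digit $V_i$. Hence $\theta_i+Z_s=U_s+\theta_i-V_i$ is uniform and independent of $U$. It equals $U_s$ exactly when $Y^*=1$. Thus $\mathrm{err}_i=\mathbb E|S_s(U)\triangle\{U_s\}|$ for every $\theta$. At the remaining depths the record determines the label, so $\mathrm{err}\le\varepsilon$. If $\varepsilon=0$, let the record be the whole leaf.

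Map the records to an $M^{-1/k}$-separated subset of the unit ball. Each predictor is $M^{1/k}$-Lipschitz on this set, and extends to $\mathbb R^k$ with the same constant and values in $[0,1]$ (McShane, 1934). So $\Lambda_k(\varepsilon)\le M^{1/k}$. ∎

Inequality (2) also turns failure on a single pair of leaves into failure on average. If $k\log(2+LB)=o(R)$, then on every representation some $\theta$ forces error at least $1-o(1)$, that of the zero predictor.

## 5 Hyperbolic Achievability and Optimality

Fix $\phi\in\mathrm{Emb}(\mathbb H^k_\kappa,a,D)$ and identify nodes with their images. Put
$$\alpha=a\sqrt\kappa,\qquad\tau=\min\Big\{R,\ D+\frac{\log D}{\alpha}\Big\},\qquad(x|y)_o=\tfrac12\big(d(o,x)+d(o,y)-d(x,y)\big).$$
The next two lemmas are consequences of classical facts about quasi-geodesics. Appendix B proves them in the form we need.

**Lemma 10 (Quartets).** *For $D\ge2$ there is an integer $1\le t_0\le C(D+\alpha^{-1}\log D)$, depending only on $D$ and $\alpha$, with the following property. If the tree paths from $x$ to $y$ and from $z$ to $o$ are at tree distance at least $t_0$, then*
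$$d(x,y)+d(z,o)<d(x,z)+d(y,o).$$

**Lemma 11 (Straightness).** *Let $D=1+\eta\le1.01$ and $\alpha\ge200$. If $v$ lies on the tree path from $x$ to $y$, then $(x|y)_v\le a/50$.*

Examples with index $i+1$ are uniformly distributed over the leaves that are positive at depth $i$. Our learners exploit this and never read $Y$. They run in polynomial time given the pairwise distances.

**Theorem 12 (Achievability).** *The following hold for all $m$, $k$ and $\rho$.*

1. *If $D\ge2$ and $8/R\le\varepsilon<1$, then $n^*(\mathbb H^k_\kappa,a,D,\varepsilon)\le R\,m^{C\tau}\log(2/\varepsilon)$.*
2. *If $0<\eta\le1/100$, $\alpha\ge200$ and $1/(\eta R)\le\varepsilon\le1/100$, then $n^*(\mathbb H^k_\kappa,a,1+\eta,\varepsilon)\le C\eta R\log(1/\varepsilon)$.*

*Proof.* Split the sample into two halves of size $n'$. The first half supplies reference points. If a required reference point is missing, output the zero predictor.

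**Item 1: the learner.** Let $o$ be the first point with index $1$ in the first half. Put $t=\min\{R,t_0\}$, $\mu=n'/(Rm^{t+1})$ and $K=\lceil\mu/2\rceil$. Predict $0$ at depths $1$ and $R$.

For a query $(x,i)$ at any other depth, pool the second-half examples with index $i$ or $i+1$. Rank their points $z$ by increasing $d(x,z)-d(o,z)$. Break ties by $d(x,z)$, and then by order of arrival. Predict $1$ exactly when one of the first $K$ has index $i+1$.

**Item 1: analysis.** The leaf $o$ lies below $\theta_{<i}$ with probability $m^{-(i-1)}$. These events contribute at most $\frac1R\sum_{i\ge2}m^{2-i}\le2/R$ to the expected error. Suppose now that $o$ is not below $\theta_{<i}$.

Let the *cell* of $x$ consist of the leaves that share its first $\min\{R,i+t\}$ digits. We claim that every pooled $y$ in this cell is ranked before every pooled $z$ with $z_i\ne x_i$. If $i+t\ge R$, then $y=x$, and the claim follows from the triangle inequality and the tie-breaking rule. Otherwise $t=t_0$. The path from $z$ to $o$ avoids the subtree of $x_{\le i}$, while the path from $x$ to $y$ stays in the subtree of $x_{\le i+t}$. Lemma 10 gives the claim.

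The number of pooled examples in the cell is binomial with mean at least $\mu$. By the Chernoff bound, it is at least $K$ except with probability $e^{-\mu/8}$. When it is at least $K$, the first $K$ points all have $z_i=x_i$. If $x$ is negative, none of them has index $i+1$. If $x$ is positive, then given the pooled leaves, each has index $i+1$ independently with probability $m/(m+1)\ge2/3$. Therefore
$$\mathbb E\,\mathrm{err}\le4/R+e^{-n'/R}+me^{-\mu/8}+3^{-K}.$$
This is at most $\varepsilon$ once $\mu\ge8\log(6m/\varepsilon)$, which proves Item 1.

**Item 2: the learner.** Put $w=\lfloor1/(10\eta)\rfloor$. From the first half, take the first point $o$ with index at most $w$ and the first point $y$ with index above $R-w$. Predict $0$ unless $2w<i\le R-w$.

For such $i$, give each pair $(z,j)$ with $i-w<j\le i$ the score
$$s(z,j)=(z|y)_o+a(i-j).$$
Let $s_{\min}$ be the least score among second-half examples with index in this range, or $\infty$ if there are none. Predict $1$ at $(x,i)$ exactly when $s(x,i)>s_{\min}+a/2$.

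**Item 2: analysis.** The leaf $o$ lies below $\theta_{\le i-w}$ with probability at most $m^{-(i-2w+1)}$. These events contribute at most $1/R$ to the expected error. Suppose now that $o$ is not below $\theta_{\le i-w}$.

Put $\gamma=a/50$ and $P(l)=d(o,y_{\le l})$. For $i-w\le l\le l'$, Lemma 11 and the triangle inequality give
$$a(l'-l)-2\gamma\le P(l')-P(l)\le(1+\eta)a(l'-l).$$
In particular, $|P(j-1)+a(i-j)-P(i-1)|\le a/10$ for $i-w<j\le i$.

Consider an example $(z,j)$ with $j$ in this range. The node $z\wedge y$ lies on all three tree paths between $o$, $z$ and $y$. Applying Lemma 11 to each path gives $\big|(z|y)_o-P(|z\wedge y|)\big|\le2\gamma$. Since $y_{\le i}=\theta_{\le i}$, we have $|z\wedge y|=j-1$ for a negative example and $|z\wedge y|\ge j$ for a positive one. Hence
$$|s(z,j)-P(i-1)|\le a/5\ \text{ if negative},\qquad s(z,j)\ge P(i-1)+4a/5\ \text{ if positive}.$$
The same bounds apply to the query. So there are no false positives, and there are no errors at all if the second half contains a negative example with index in range. Each example is of this kind with probability at least $w/(2R)$. Therefore
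$$\mathbb E\,\mathrm{err}\le(3w+1)/R+3e^{-n'w/(2R)}.$$
The first term is at most $\varepsilon/2$. So is the second once $n'\ge(2R/w)\log(6/\varepsilon)$. ∎

Both bounds are matched by lower bounds for the protocol itself.

**Theorem 13 (Information-theoretic lower bounds).** *The following hold for all $m$ and $\rho$.*

1. *If $R\ge C$, $k\ge CR\log m$ and $D\ge C\log(2+\min\{R,1/\alpha\})$, then $n^*(\mathbb H^k_\kappa,a,D,1/2)\ge R\,m^{c\tau}$.*
2. *If $k\ge2$, $0<\eta\le1/100$, $\alpha\ge C\eta^{-2}\log m$ and $1/(\eta R)\le\varepsilon\le1/100$, then $n^*(\mathbb H^k_\kappa,a,1+\eta,\varepsilon)\ge c\,\eta R\log(1/\varepsilon)$.*

The proof is in Appendix C. Item 1 hides about $R/\tau$ windows of length about $\tau$. Item 2 stretches edges slightly, so that a stretch of about $1/\eta$ levels containing no exit depth is ambiguous by one level.

The separation cannot be attributed to the smaller distortion available in hyperbolic space.

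**Corollary 14 (Separation at equal distortion).** *Fix $m$, $\varepsilon\in(0,1)$ and $\alpha\ge C\log m$, and let $D=2D_\infty$. For every $k\ge2$, as $R\to\infty$,*
$$n^*(\ell_2,a,D,\varepsilon)=m^{(1-\varepsilon+o(1))R},\qquad n^*(\mathbb H^k_\kappa,a,D,\varepsilon)\le R\,e^{O(\sqrt{\log R})}.$$

*Proof.* Apply Theorems 8 and 12 with $D=\Theta(\sqrt{\log R})$. The condition on $\alpha$ ensures that the hyperbolic class is nonempty (Sarkar, 2011). ∎

## 6 Discussion

### 6.1 Related Work

**Hyperbolic representations.** The question and the protocol are due to Rawal and Vishwanath (2026). Chen et al. (2026) show that the leaves in a ball of radius $B$ in $\mathbb R^k$ have minimum separation $O(Bm^{-R/k})$. This already gives the lower half of Theorem 9 at $\varepsilon=0$, though not at positive error. Their statistical comparison is between margin-based upper bounds. Weber et al. (2020) and Suzuki et al. (2023) give guarantees for hyperbolic margin classifiers and graph embeddings. We know of no earlier minimax analysis over unknown bi-Lipschitz representations.

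**Metric embeddings and routing.** Our Euclidean constructions use Bourgain's (1986) tree embedding, random projection (Johnson and Lindenstrauss, 1984; Matoušek, 1990), truncation by a Gaussian kernel (as in Mendel and Naor, 2004), and the networks of Beneš (1965). Gokhale et al. (2026) represent ancestry in any tree by signs of inner products in three dimensions. So a Euclidean representation designed for the task can be easy to learn from. Theorem 8 shows that low distortion does not guarantee this.

**Coarse geometry.** The logarithmic estimate behind Lemma 10 is the anti-Morse lemma of Shchur (2011). We derive it by the argument of Bridson and Haefliger (1999, III.H.1.6–1.7). Lemma 11 is a standard local-to-global estimate (see Ghys and de la Harpe, 1990). Comparing points by Gromov products is familiar from phylogenetics and tree fitting (Sonthalia and Gilbert, 2020).

**Coding and learning.** The chain rule in (2) is the converse for source coding with past symbols available to the decoder (Weissman and Merhav, 2003). The shift by $Z$ is a form of dithering (Ziv, 1985). Our hyperbolic learners are instances of learning from positive and unlabeled examples (Denis, 1998).

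### 6.2 Summary

For hierarchical refinement, a bound on Euclidean distortion does not improve on the exponent of memorization, in any dimension. The same bound in hyperbolic space can make the sample complexity nearly linear in the depth.

Our results concern complete trees and expected error. The sample complexity lower bounds are worst-case over embeddings, as Proposition 4 shows they must be. We leave open the dependence on curvature in low hyperbolic dimension, and errors below the ranges stated in Theorem 12.

## Appendix A Euclidean Lower Bound Technical Details

By rescaling, we take $a=1$ throughout this appendix.

### A.1 Two Embedding Facts

**Lemma 15 (Least distortion).** *For $R\ge2$, we have $c\sqrt{\log R}\le D_k\le C\sqrt{\log R}\;m^{CR/k}$. For fixed $m$, we also have $m^{R/k}\le D_k^{1+o(1)}$ as $R\to\infty$, uniformly in $k$.*

*Proof.* The lower bound is Bourgain's theorem for the binary tree. His map $v\mapsto\sum_{j=1}^{|v|}\sqrt{|v|-j+1}\;e_{v_{\le j}}$, with orthonormal vectors $e_w$, sends edges to vectors of length $O(\sqrt{\log R})$. It contracts distances by at most a factor of $2$.

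Compose it with a $k$-row matrix $G$ of independent $N(0,1/k)$ entries. For a unit vector $x$, Chernoff bounds give
$$\Pr[\|Gx\|\le s]\le(s\sqrt e)^k,\qquad\Pr[\|Gx\|\ge s]\le(\sqrt2\,e^{-s^2/4})^k.$$
By a union bound over pairs, some $G$ multiplies the distortion by at most $C|T_R|^{3/k}$. Since $|T_R|\le2m^R$, the upper bound follows.

For the last claim, fix $\zeta\in(0,1)$ and choose one leaf below each node of depth $\lfloor(1-\zeta)R\rfloor$. Under an optimal embedding, these leaves are $2\zeta R$-separated and lie in a ball of radius $D_kR$. Thus $m^{(1-\zeta)R-1}\le(1+D_k/\zeta)^k$. The claim follows because $D_k\to\infty$ uniformly in $k$ and $\zeta$ is arbitrary. ∎

**Lemma 16 (Equal depths suffice).** *Give the edges of $T_R$ positive weights that depend only on depth, and let $d'$ be the resulting metric. Let $g$ be a map into Euclidean space that is $L$-Lipschitz for $d'$, with $L\ge1$. Suppose $\|g(u)-g(v)\|\ge d'(u,v)$ whenever $|u|=|v|$. Then*
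$$\xi(v)=3\big(g(v),\ L\,d'(\varnothing,v)\big)$$
*is noncontracting and $5L$-Lipschitz for $d'$.*

*Proof.* The Lipschitz constant is at most $3\sqrt2L$. Suppose $|u|\ge|v|$, and put $u'=u_{\le|v|}$ and $s=d'(u,u')$. Then
$$d'(u,v)\le s+\|g(u')-g(v)\|\le2Ls+\|g(u)-g(v)\|\le\|\xi(u)-\xi(v)\|.\qquad∎$$

### A.2 Routing an Arbitrary Permutation

We use the following form of Beneš's theorem (see Burckel et al., 2013). For a finite set $Q$, every permutation of $Q^\ell$ is a composition of $2\ell-1$ permutations, each of which changes only one coordinate. These coordinates are $1,2,\dots,\ell,\dots,2,1$, in that order.

**Lemma 17 (Routing).** *Let $\ell,k_0,k_1\ge1$ and $b\ge4\ell$ be integers, and put $t=\ell b$. For each permutation $\sigma$ of $\Sigma^t$ there is a map $g_\sigma$ from finite words to $\mathbb R^{3k_0+(\ell+1)k_1}$, with $g_\sigma(\varnothing)=0$, such that:*

1. *$g_\sigma$ is $L$-Lipschitz, where $L=C\big(\sqrt{\log b}\;m^{Cb/k_0}+\ell^2m^{b/k_1}\big)$.*
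2. *If $|u|=|v|$ and $u,v$ differ among their first $t$ digits, then $\|g_\sigma(u)-g_\sigma(v)\|\ge\min\{d_T(u,v),4t\}$.*
3. *If $|v|\ge t+2b$, then $g_\sigma(v)=G(\sigma(v_{\le t}))$ for a map $G$ that does not depend on $\sigma$.*

*Proof.* Cut the first $t$ digits into chunks $A_1,\dots,A_\ell\in\Sigma^b$. We use three *registers* of dimension $k_0$ and $\ell+1$ *slots* of dimension $k_1$, all initially zero.

**Registers.** By Lemma 15, there is a noncontracting map $\beta:T_{3b}\to\mathbb R^{k_0}$ with $\beta(\varnothing)=0$ and Lipschitz constant $L_0\le C\sqrt{\log b}\,m^{Cb/k_0}$. Let $\chi$ equal $1$ on $[0,2b]$ and decrease linearly to $0$ on $[2b,3b]$. For $1\le j\le\ell$, put
$$F_j(v)=\chi\big(|v|-(j-1)b\big)\,\beta(v_{>(j-1)b})\qquad\text{if }(j-1)b\le|v|\le(j+2)b,$$
and $F_j(v)=0$ otherwise. Since $\|\beta\|\le3bL_0$, each $F_j$ is $4L_0$-Lipschitz. Store $F_j$ in register $j\bmod3$. Maps that share a register have disjoint supports, and all registers vanish from depth $t+2b$ on.

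**Writing.** Choose a $4t$-separated family of codewords in $\mathbb R^{k_1}$, indexed by $\Sigma^b$, of norm at most $4t\,m^{b/k_1}$. Between depths $jb$ and $(j+1)b$, move slot $j$ linearly from $0$ to the codeword of $A_j$. At depth $t+b$, the first $\ell$ slots encode $v_{\le t}$ and the last slot is empty.

**Permuting.** Factor $\sigma$ by Beneš's theorem with $Q=\Sigma^b$. Starting at depth $t+b$, perform each factor in two linear moves. First fill the empty slot with the codeword of the new value of the changed coordinate. Then empty the slot that holds its old value. Give each move $\lfloor b/(4\ell)\rfloor\ge b/(8\ell)$ levels, so that all moves finish by depth $t+2b$. Afterwards keep the slots constant.

**Verification.** At most one slot moves along an edge, by at most $32\ell^2m^{b/k_1}$. This gives Item 1. The schedule of slots depends on neither $v$ nor $\sigma$, which gives Item 3.

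For Item 2, suppose the first difference is in chunk $j$. Up to depth $(j+1)b$, the map $F_j$ separates $u$ and $v$ by $d_T(u,v)$. From there to depth $t+b$, slot $j$ separates them by $4t$. At each later depth, some $\ell$ slots hold the complete codewords of a bijective image of the first $t$ digits. These slots and this bijection are the same for $u$ and $v$, so one of the slots separates them by $4t$. ∎

### A.3 Proof of Lemma 7

With one window, $\sigma v$ is obtained by applying $\sigma$ to the first $t$ digits. We use this notation for all nodes of depth at least $t$.

**Low dimension: $k\le\sqrt R$.** Choose $|T_R|$ points at mutual distance at least $2R$ in a ball of radius $2R|T_R|^{1/k}$. Every bijection from the nodes to these points is noncontracting and $8Rm^{R/k}$-Lipschitz. Since $R/k\ge\sqrt R$, Lemma 15 bounds this constant by $D_k^{1+o(1)}$. The leaves can be permuted freely, so a window of length $R$ is hidden whenever $D\ge D_k^{1+\eta}$.

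**General dimension: $\sqrt R<k<\infty$.** Fix a large integer $\ell$, and apply Lemma 17 with
$$b=\Big\lfloor\frac R{\ell+2}\Big\rfloor,\qquad k_0=\Big\lfloor\frac k{\sqrt\ell}\Big\rfloor,\qquad k_1=\Big\lfloor\frac{k-4k_0-1}{\ell+1}\Big\rfloor.$$
For large $R$ we have $2b\le R-t\le3b$ and $t\ge\max\{1/2,1-\zeta\}R$.

With $\beta$ as above, put $g(v)=(g_\sigma(v),\beta(v_{>t}))$, where $v_{>t}$ is empty if $|v|\le t$. This map does not contract pairs of equal depth. Indeed, if they differ among the first $t$ digits, Item 2 of Lemma 17 applies and $4t\ge2R$. Otherwise $\beta$ separates them.

Lemma 16 now gives an embedding of distortion $O(L)$ in dimension $4k_0+(\ell+1)k_1+1\le k$. By Item 3, its value at a leaf $v$ is a fixed function of $\sigma v$. Finally,
$$b/k_0=O(\ell^{-1/2})\,R/k,\qquad b/k_1\le\big(1+O(\ell^{-1/2})\big)R/k.$$
By Lemma 15, the distortion is at most $D_k^{1+O(\ell^{-1/2})+o(1)}$. This is below $D_k^{1+\eta}$ when $\ell$ and then $R$ are large.

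**High dimension: $k\ge C\eta^{-2}R\log m$.** We reach distortion $(1+\eta)D_\infty\le(1+\eta)D_k$. This settles all remaining cases, including $k=\infty$, because $(1+\eta)D_k\le D_k^{1+\eta}$ for large $R$.

Take $\phi_0\in\mathrm{Emb}(\ell_2,1,D_\infty)$, and put $K=D_\infty^{1/4}\to\infty$ and $S=KR$. Since the Gaussian kernel is positive definite, there are vectors $p(v)$ of norm $S$ with
$$\|p(u)-p(v)\|^2=2S^2\Big(1-e^{-\|\phi_0(u)-\phi_0(v)\|^2/(2S^2)}\Big).$$
From $x-x^2/2\le1-e^{-x}\le x$, monotonicity and $d_T\le2R$, we obtain
$$(1-K^{-2})\,d_T(u,v)\le\|p(u)-p(v)\|\le D_\infty d_T(u,v).$$

Put $H=\lceil R/K\rceil$ and $t=R-2H=(1-o(1))R$. Let $\chi_j$ rise linearly from $0$ to $1$ as $j$ runs over $[t,t+H]$. Let $\vartheta_j$ rise linearly from $0$ to $\pi/2$ over $[t+H,R]$. Both are constant outside these intervals. For $j\le|v|$, define
$$g_j(v)=\big(\cos\vartheta_j\;p(v),\ \ \sin\vartheta_j\;p(\sigma v),\ \ 2R\chi_j\,e_{\sigma(v_{\le t})}\big),$$
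where the last two entries are zero for $j\le t$.

For nodes $u,v$ of depth at least $j$, we have $\|g_j(u)-g_j(v)\|\ge(1-K^{-2})d_T(u,v)$. If $j\le t+H$, the first entry gives this. If $j>t+H$ and $u_{\le t}=v_{\le t}$, the first two entries give it, since $d_T(\sigma u,\sigma v)=d_T(u,v)$. In the remaining case the third entry gives it. Moreover, $g_j$ moves by at most $D_\infty$ along an edge between such nodes, and $\|g_{j+1}(v)-g_j(v)\|\le CK^2$.

Define $\psi_\sigma(v)=(g_{|v|}(v),K^3|v|)$. Its edges have length at most $D_\infty+CK^3=(1+o(1))D_\infty$. For $|u|\ge|v|$,
$$(1-K^{-2})d_T(u,v)\le\|g_{|v|}(u)-g_{|v|}(v)\|\le\|\psi_\sigma(u)-\psi_\sigma(v)\|+CK^2(|u|-|v|).$$
By the last coordinate, the right side is at most $(1+C/K)\|\psi_\sigma(u)-\psi_\sigma(v)\|$. So $\psi_\sigma$ has distortion $(1+o(1))D_\infty$, with bounds independent of $\sigma$. At a leaf its first entry vanishes, and its value is a fixed function of $\sigma v$.

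The point $\psi_\sigma(v)$ is determined by $v$ and $\sigma v$, or by $v$ alone if $|v|<t$. Hence all these embeddings together use $N\le|T_R|^2$ points. By the Johnson–Lindenstrauss lemma, a single map embeds these points in dimension $O(\eta^{-2}\log N)$ with distortion $1+\eta/2$. Compose with it and rescale by a common factor. ∎

## Appendix B Hyperbolic Rigidity

Put $\delta=1/\sqrt\kappa=a/\alpha$, and write $[x,y]$ for a geodesic segment. We use three standard properties of $\mathbb H^k_\kappa$ (Bridson and Haefliger, 1999, III.H.1; for the constant in (H2), see Nica and Špakula, 2016).

- **(H1)** Each side of a geodesic triangle lies within $\delta$ of the union of the other two.
- **(H2)** $(x|z)_o\ge\min\{(x|y)_o,(y|z)_o\}-\delta$.
- **(H3)** $(x|y)_p\ge d(p,[x,y])-2\delta$.

### B.1 Proof of Lemma 10

**Bisection.** If a curve of length $S$ joins two points, their geodesic lies within $\delta(\log_2^+(S/\delta)+2)$ of the curve. To see this, bisect the curve $\lceil\log_2^+(S/\delta)\rceil$ times and apply (H1) each time.

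**Geodesics stay near tree paths.** Let $P$ be the image of the nodes on the tree path from $x$ to $y$. Let $p\in[x,y]$ maximize $d(p,P)$, call the maximum $r$, and suppose $r\ge aD$.

Take $p_-,p_+\in[x,y]$ at distance $2r$ from $p$ on either side, stopping at an endpoint if it comes first. Choose $q_\pm\in P$ within $r$ of $p_\pm$, with $q_\pm=p_\pm$ at an endpoint. Then $d(q_-,q_+)\le6r$, so the tree path from $q_-$ to $q_+$ has at most $6r/a$ edges. Join its consecutive nodes by geodesics, and add the segments $[p_\pm,q_\pm]$.

This gives a curve from $p_-$ to $p_+$ of length at most $8Dr$. Its polygonal part lies within $aD/2\le r/2$ of $P$. The two added segments are at distance at least $r$ from $p$. So the whole curve is at distance at least $r/2$ from $p$. The bisection estimate gives $r/2\le\delta(\log_2^+(8Dr/\delta)+2)$, which forces $r\le C\delta\log D$. In all cases,
$$r\le r_0:=aD+C\delta\log D.$$

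**The quartet.** Let $t_0$ be the least integer with $at_0>2r_0+6\delta$. By the previous step, the distance $\Delta$ between $[x,y]$ and $[z,o]$ exceeds $6\delta$. Choose $p\in[x,z]$ with $d(p,[x,y])=\Delta/2$. Then $d(p,[z,o])\ge\Delta/2$.

Two applications of (H1) put $p$ within $2\delta$ of $[x,y]\cup[y,o]\cup[o,z]$, and hence within $2\delta$ of $[y,o]$. Thus $d(y,o)\ge d(y,p)+d(p,o)-4\delta$. By (H3),
$$d(x,z)+d(y,o)-d(x,y)-d(z,o)\ge2(x|y)_p+2(z|o)_p-4\delta\ge2\Delta-12\delta>0.\qquad∎$$

### B.2 Proof of Lemma 11

Let $x_0,\dots,x_N$ be the tree path. The distortion bound gives $(x_{j-1}|x_{j+1})_{x_j}\le\eta a$. We show by induction that $(x_0|x_{j+1})_{x_j}\le\eta a+\delta$. This is clear for $j=0$. If it holds for $j-1$, then
$$(x_0|x_{j-1})_{x_j}=d(x_{j-1},x_j)-(x_0|x_j)_{x_{j-1}}\ge a/2.$$
Now (H2) gives $\eta a\ge\min\{a/2,(x_0|x_{j+1})_{x_j}\}-\delta$. Since $\eta a+\delta<a/2$, the claim holds for $j$.

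Reversing the path gives $(x_N|x_{j+1})_{x_j}\ge a/2$ for $0<j<N$. By (H2) again,
$$\eta a+\delta\ge(x_0|x_{j+1})_{x_j}\ge\min\{(x_0|x_N)_{x_j},\ a/2\}-\delta.$$
Hence $(x_0|x_N)_{x_j}\le\eta a+2\delta\le a/50$. At the endpoints the product is zero. ∎

## Appendix C Information-Theoretic Lower Bounds

### C.1 Proof of Theorem 13, Item 1

Rescale to curvature $-1$, so that the required scale is $\alpha$. The hypotheses make $D$ and $\tau$ larger than any prescribed absolute constant. Put
$$t=\lfloor\tau/16\rfloor\ge\tau/20,\qquad r=\lfloor R/t\rfloor-2,\qquad\omega=1-e^{-\alpha}\ge\tfrac12\min\{1,\alpha\}.$$
Either $\tau=R$ or $\tau\ge2\max\{1,1/\alpha\}$. Therefore
$$t\ge R/20\qquad\text{or}\qquad\omega t\ge1/20.\tag{3}$$

**A weighted tree.** Put $y_v=e^{-\alpha|v|}$ and $d'(u,v)=2y_{u\wedge v}-y_u-y_v$. This is the tree metric in which an edge from depth $l$ to $l+1$ has weight $\omega e^{-\alpha l}$.

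Apply Lemma 17 with $\ell=1$, $b=t$ and $k_0=k_1=\lceil t\log m\rceil$, so that $L\le C\sqrt{\log t}$. Given a scrambling $\sigma$ of $r$ windows, define a map $g$ with orthogonal components
$$g^{(j)}(v)=10\,\omega\,e^{-\alpha(j-1)t}\,g_{\sigma'}(v_{>(j-1)t}),\qquad1\le j\le\lceil R/t\rceil.$$
Here $\sigma'=\sigma_j$ if $j\le r$ and $v$ begins with $(j-1)t$ zeros. Otherwise $\sigma'$ is the identity. The component is zero when $|v|\le(j-1)t$.

At a leaf, each component with $j\le r$ is a fixed function of the digits of $\sigma v$ in $W_j$, by Item 3 of Lemma 17. The other components depend only on digits that $\sigma$ leaves unchanged. So $g(v)$ is a fixed function of $\sigma v$ on the leaves.

Suppose $u$ and $v$ have equal depth and first differ in $W_j$. They use the same $\sigma'$ in component $j$. By Item 2 of Lemma 17 and (3),
$$\|g(u)-g(v)\|\ge10\,\omega\,y_{u\wedge v}\min\{d_T(u,v),4t\}\ge y_{u\wedge v}\min\{\omega\,d_T(u,v),2\}\ge d'(u,v).$$
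Along an edge from depth $l$ to $l+1$, only components with $(j-1)t\le l<(j+2)t$ change, and there are at most three of them. Thus $g$ is $30Le^{3\alpha t}$-Lipschitz for $d'$. Let $\xi$ be the map given by Lemma 16.

**Lifting.** Put $\phi(v)=(\xi(v),y_v)$ in the upper half-space model, whose dimension here is $O(R\log m)$. As a Euclidean map, $\phi$ is noncontracting for $d'$ and $L'$-Lipschitz, where $L'=Ce^{3\alpha t}\sqrt{\log t}$. Hyperbolic distances are given by
$$2\sinh\frac{d(\phi(u),\phi(v))}2=\frac{\|\phi(u)-\phi(v)\|}{\sqrt{y_uy_v}}.$$
We have $\sqrt{y_uy_v}=y_{u\wedge v}e^{-\alpha d_T(u,v)/2}$ and $d'(u,v)\ge y_{u\wedge v}(1-e^{-\alpha d_T(u,v)})$. Hence $d(\phi(u),\phi(v))\ge\alpha\,d_T(u,v)$.

On an edge, the right side of the distance formula is at most $2L'\sinh(\alpha/2)$. For $x\ge0$, we have $L'\sinh x\le\min\{\sinh(L'x),\ \sinh(x+\log L')\}$. So the distortion is at most
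$$\min\{L',\ 1+(2/\alpha)\log L'\}.$$

**The distortion is at most $D$.** Suppose first that $\alpha D\le\log D$. Then $\alpha t\le\frac18\log D$. Also $t\le\min\{R,1/\alpha\}\log D$, so the hypothesis on $D$ gives $\log t\le D$. Thus $L'\le CD^{7/8}\le D$.

Otherwise $t\le D/8$ and $1/\alpha<D/\log D$. For large $D$,
$$1+\frac2\alpha\log L'\le1+\frac{3D}4+\frac{2D\log(C\sqrt{\log D})}{\log D}\le D.$$

**Conclusion.** The class hides $r$ windows of length $t$, and $rt/R\ge1-3t/R\ge13/16$. By Lemma 6, expected error $1/2$ requires $\log_m(1+nt/R)\ge5t/13-3$. Since $t$ exceeds a large absolute constant, this gives $n\ge R\,m^{c\tau}$. ∎

### C.2 Proof of Theorem 13, Item 2

We use Sarkar's (2011) theorem in the following form (see also Sala et al., 2018). If $\zeta\in(0,1)$ and $a_0\sqrt\kappa\ge C\zeta^{-1}\log m$, then every finite $m$-ary tree embeds in $\mathbb H^2_\kappa$ with scale $a_0$ and distortion $1+\zeta$.

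Put $q=\lceil8/\eta\rceil$. Since $\eta R\ge100$, we have $6q\le R$. Fix such an embedding of $T_{qR}$ into $\mathbb H^2_\kappa\subseteq\mathbb H^k_\kappa$, with $a_0=a/(q-1)$ and $\zeta=\eta/2$. We compose it with a random map $\psi:T_R\to T_{qR}$.

**The prior.** Take $\theta=0^R$. Let $W_1,\dots,W_r$ be the consecutive windows of length $3q$, where $r=\lfloor R/(3q)\rfloor$. Draw independent fair bits $B_1,\dots,B_r$.

Give each nonroot node $v$ a length $\lambda(v)$, equal to $q$ except in the following case. If $|v|\in W_j$, $B_j=1$ and $v$ begins with $3q(j-1)$ zeros, then $\lambda(v)$ is $q+1$, $q$ or $q-1$ on the first, middle or last third of $W_j$, respectively.

Put $\psi(\varnothing)=\varnothing$. Obtain $\psi(v)$ from the image of its parent by appending the last digit of $v$, followed by $\lambda(v)-1$ padding digits. The padding is zero if $v$ is an all-zero word. Otherwise it is read from an independent uniform string attached to $v$.

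Along every path, each window has total length $3q^2$, so all leaves go to depth $qR$. The images of siblings diverge at the first appended digit. Hence $\psi$ multiplies every distance by a factor in $[q-1,q+1]$. The composite embedding has scale $a$ and distortion at most $(1+\eta/2)(q+1)/(q-1)\le1+\eta$.

**An unobserved window.** Let $E_j$ be the event that no training leaf has exit depth in $W_j$. By (1),
$$\Pr[E_j]\ge(1-3q/R)^n\ge e^{-6qn/R}.$$
A leaf that exits before $W_j$ is unaffected by $B_j$. For a leaf that exits later or never, the window contributes exactly $3q^2$ zeros. So, given $E_j$, the training data are independent of $B_j$ and of the strings attached to nodes that exit in $W_j$.

Fix $i$ in the middle third of $W_j$, and consider a test leaf with index $i$ under two events.

- $B_j=1$ and $J(V)=i$. The example is negative, and $\psi(0^{i-1})=0^{qi}$.
- $B_j=0$ and $J(V)=i+1$. The example is positive, and $\psi(0^i)=0^{qi}$.

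Given $E_j$ and the training data, each event has probability at least $1/(4m)$ by (1). Under either event, $\psi(V)$ consists of $qi$ zeros, then a uniform nonzero digit, then independent uniform digits up to length $qR$. The prediction therefore has the same conditional mean under both events, while the labels are opposite. Thus $\mathbb E[\mathrm{err}_i\mid E_j]\ge1/4$.

**Conclusion.** There are $qr\ge R/6$ such depths, so $\mathbb E\,\mathrm{err}\ge e^{-6qn/R}/24$. Expected error at most $\varepsilon\le1/100$ therefore requires
$$n\ge\frac R{6q}\log\frac1{24\varepsilon}\ge c\,\eta R\log\frac1\varepsilon.\qquad∎$$
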